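# Testing an arbitrary bipartite pure state with product filters: matching bounds from the Schmidt coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Tomita and Matsumoto designed fidelity tests of a two-qubit Bell state for experiments that only count the particles passing a product filter. We treat every finite-dimensional bipartite pure target, any number $K$ of counters, and all adaptive time allocations. Two explicit functions of the Schmidt coefficients govern the test at finite time. The first gives the smallest resolvable difference of fidelities, up to constant factors, for thresholds bounded away from 0 and 1; dark counts are allowed when $K=1$. The second gives, without dark counts and up to a universal factor, the smallest infidelity that can be certified for a source of any given quality. Both are attained by fixed allocations that need only bounds on the flux and the dark count rate. The same functions describe the trade-off between copies and communication for local tests that keep only a transcript from each copy. For example, verifying $n$ identical partially entangled pairs at a fixed small infidelity and risk, with $b\ge2$ bits per copy, takes $\Theta(1+n/b^2)$ copies.

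## I. Introduction

A test of an entangled source is useful only if the apparatus can perform it. In many optical experiments each party has one filter and one detector, and a rejected pair leaves no record. Hayashi, Tomita and Matsumoto [1] modeled this situation by Poisson counts. For a two-qubit Bell state they optimized the time allocation among twelve product filters and the total flux, and their designs were demonstrated in [2]. They also stressed the general need to optimize over such restricted measurements. This raises the question of how well an arbitrary target can be tested when all product filters and all adaptive allocations are allowed.

With complete local measurements, the target hardly matters. After the work on maximally entangled and two-qubit states [3–5], Yu, Shang and Gühne [6] and Li, Han and Zhu [7] showed that every bipartite pure state can be verified to infidelity $\epsilon$ with $O(1/\epsilon)$ copies. Their tests resolve as many outcomes as the local dimension $d$, and communicate the outcome. Running through these outcomes with a single filter multiplies the time by $d$.

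Work on communication complexity suggests that this loss depends on the target. A maximally entangled state can be tested with constant communication [8], whereas its superposition with a product state cannot [9,10]. The obstruction is the entanglement spread of Hayden and Winter [11]. Building on Coudron and Harrow [12], Anshu, Harrow and Soleimanifar [13] bounded the communication needed to approximate the projection onto a state from below by its smoothed spread. These results concern an operation on a single copy. They do not determine what many weakly informative counts can achieve.

In this paper we obtain matching upper and lower bounds for each bipartite pure target. Theorem 1 gives the resolution at a threshold bounded away from 0 and 1, with dark counts if there is one counter. Theorem 2 gives the certifiable infidelity without dark counts, including thresholds arbitrarily close to 1. The constants do not depend on the target, the dimension, the time, the risk probability or the number of counters. They are large, and we have not optimized them.

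The lower bounds rest on an inequality showing that a product filter barely distinguishes two states whose purifications are related by piecewise rigid motions. It refines the rank arguments behind [10,11]. The designs apply the phase-averaged Fourier measurement of [6,7] to many small blocks at once. To choose the blocks we use Muckenhoupt's inequality [15], as Miclo did for birth-and-death chains [16], and the decomposition of Christ and Kiselev [17].

Section II formulates the problem and states the theorems. Sections III and IV prepare the lower bounds and the measurements. Sections V and VI give the two designs and prove their optimality. Section VII compares targets and treats limited communication. The appendices contain the longer proofs.

## II. Testing scheme for a pure target in the Poisson distribution framework

The target is $|\psi\rangle=\sum_{j=1}^d a_j|jj\rangle$, with $d\ge2$ and $a_1\ge\dots\ge a_d\ge0$. We set $a_j=0$ for $j>d$, and

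$$p_j=a_j^2,\qquad p(J)=\sum_{j\in J}p_j,\qquad P(k)=\sum_{j\le k}p_j,\qquad \bar P(k)=1-P(k).$$

Intervals of indices are sets of integers. The source emits independent copies of an unknown state $\sigma$ at Poisson rate $\lambda$. Its fidelity is $F=\langle\psi|\sigma|\psi\rangle$.

A *setting* for $K$ counters is a list of filters $A_x\otimes B_x$, $x=1,\dots,K$, with $0\le A_x,B_x\le I$ and $\sum_xA_x\otimes B_x\le I$. Counter $x$ clicks at rate

$$\lambda\operatorname{Tr}\sigma(A_x\otimes B_x)+\delta,$$

where $\delta$ is the dark count rate. The framework of [1] has $K=1$.

A *design* runs for a total time $t$ and ends with a decision. It may change the setting at any moment, using past clicks and an independent random seed. For $0\le F_0<F_1\le1$, it *separates* $F_0$ from $F_1$ if it tests

$$H_0:F\le F_0\quad\text{versus}\quad H_1:F\ge F_1$$

with both error probabilities at most $\alpha$. Throughout, we assume

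$$0<\alpha\le\frac1{10},\qquad \tau:=\frac{\lambda^2t}{(\lambda+\delta)\ln(1/\alpha)}\ge1 .$$

We call a design *simple* if it has three properties:

- It divides the time in advance among finitely many settings.
- In each setting the $A_x$ are mutually orthogonal projections and the $B_x$ are projections.
- Its error bounds remain valid for every unknown flux $\lambda'\ge\lambda$ and dark count rate $\delta'\le\delta$.

Our lower bounds hold even when $\lambda$ and $\delta$ are known.

For an integer $N\ge1$, define

$$R(N)=\max_{1\le k\le d}\sqrt{P(k)}\,\Big(\sqrt{\bar P(Nk)}+\frac1{\sqrt{Nk}}\sum_{j\le Nk}a_j\Big).\tag{1}$$

**Theorem 1.** *Assume $K=1$ or $\delta=0$. Put $N=\lceil K\tau\rceil$ and $\rho=\tau^{-1/2}+R(N)$. There is a universal constant $C$ such that:*

*(a) If $F_1-F_0\ge C\rho$, a simple design separates $F_0$ from $F_1$.*

*(b) If $F_1-F_0\le\min(F_0,1-F_0)\,\rho/25$, no design does.*

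For an integer $M\ge1$, put $L=M+1$ and $w(k)=p((k,Lk])$. A *chain* is a sequence of integers $1\le k_1<\dots<k_\ell$, $\ell\ge1$, with $k_{r+1}\ge Lk_r$ and $\bar P(k_\ell)>0$. Define

$$Q(M,\eta)=\eta+\max_{\text{chains}}P(k_1)\bar P(k_\ell)\min\Big\{1,\ \eta\sum_{r=1}^\ell\frac1{w(k_r)}\Big\}.\tag{2}$$

An empty maximum is zero.

**Theorem 2.** *Assume $\delta=0$. Put $\eta=\max(1-F_1,1/\tau)$, $M=\lceil K\eta\tau\rceil$ and $Q=Q(M,\eta)$. There is a universal constant $C$ such that:*

*(a) If $1-F_0\ge CQ$, a simple design separates $F_0$ from $F_1$.*

*(b) If $1-F_0\le Q/2000$, no design does.*

The case $F_1=1$ is state verification in the sense of [4].

## III. Bounds for adaptive designs

Define

$$h(\sigma,\sigma')^2=\sup_{\text{settings}}\sum_x\Big(\sqrt{\operatorname{Tr}\sigma(A_x\otimes B_x)}-\sqrt{\operatorname{Tr}\sigma'(A_x\otimes B_x)}\Big)^2 .$$

Then $h$ obeys the triangle inequality, and $h^2$ is jointly convex. Since the filters sum to at most $I$, we have $h(\sigma,\sigma')\le\|\Psi-\Psi'\|$ for any purifications $\Psi,\Psi'$.

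**Lemma 1.** *If $h(\sigma,\sigma')^2\le1/(4\tau)$, no design distinguishes $\sigma$ from $\sigma'$ with both error probabilities at most $\alpha$.*

*Proof.* Take independent unit-rate counters as the reference law. A record with bounded predictable rates $r_x(s)$ has density [18]

$$\mathcal L_r=\exp\Big(-\sum_x\int_0^t(r_x(s)-1)\,ds\Big)\prod_{\text{clicks }(x,s)}r_x(s).$$

For the rates $r,r'$ of the two states,

$$\sqrt{\mathcal L_r\mathcal L_{r'}}=\mathcal L_{\sqrt{rr'}}\exp\Big(-\frac12\sum_x\int_0^t(\sqrt{r_x}-\sqrt{r'_x})^2ds\Big).$$

The derivative of $\sqrt{\lambda z^2+\delta}$ on $[0,1]$ is at most $\lambda/\sqrt{\lambda+\delta}$. Hence the exponential factor is at least $\alpha^{1/8}$. Since $\mathcal L_{\sqrt{rr'}}$ has mean one, the Hellinger affinity is at least $\alpha^{1/8}$. By the Cauchy–Schwarz inequality, the two errors sum to at least half its square, and $\alpha^{1/4}/2>2\alpha$. ∎

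Let $y_1,\dots,y_d\in\mathbb R^m$ satisfy $\sum_j|y_j|^2=1$. Denote by $\sigma_y$ the state purified by $\Psi_y=\sum_j|jj\rangle\otimes y_j$. Its fidelity is $|\sum_ja_jy_j|^2$.

**Lemma 2.** *Let $0=k_0<k_1<\dots<k_\ell\le d$, and let $O_1,\dots,O_{\ell+1}$ be orthogonal maps of $\mathbb R^m$. For two such families $y,y'$, put*

$$\varepsilon_r=\max_{j>k_{r-1}}|y'_j-O_ry_j|.$$

*If $\varepsilon_{\ell+1}=0$, then $h(\sigma_y,\sigma_{y'})^2\le K\sum_{r=1}^\ell k_r\varepsilon_r^2$.*

*Proof.* Fix one filter $A\otimes B$, and write $\Phi_y=(A^{1/2}\otimes B^{1/2}\otimes I)\Psi_y$. For $r\le\ell$, let $\Pi_r$ project the first system onto the span of $A^{1/2}|j\rangle$, $j\le k_r$. Put $\Pi_{\ell+1}=I$.

The projections $\Delta_r=\Pi_r-\Pi_{r-1}$ sum to $I$, and $\Delta_rA^{1/2}|j\rangle=0$ for $j\le k_{r-1}$. The map $O_r$ acts on the purifying system, so it preserves $\|\Delta_r\Phi_y\|$. Thus

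$$\big(\|\Delta_r\Phi_{y'}\|-\|\Delta_r\Phi_y\|\big)^2\le\sum_j|y'_j-O_ry_j|^2\,\|\Delta_rA^{1/2}|j\rangle\|^2\le\varepsilon_r^2\operatorname{Tr}\Delta_r .$$

We have $\operatorname{Tr}\Delta_r\le k_r$ for $r\le\ell$. The triangle inequality in $\mathbb R^{\ell+1}$ now gives $(\|\Phi_{y'}\|-\|\Phi_y\|)^2\le\sum_{r\le\ell}k_r\varepsilon_r^2$. Sum this over the $K$ filters. ∎

## IV. Block measurements

A matrix on $\mathbb C^d$ is *$b$-block* if it is block diagonal for some partition of $\{1,\dots,d\}$ into sets of size at most $b$. A *$b$-block effect* is a convex combination of $b$-block projections, whose partitions may differ. Write

$$\hat Y=\sum_{i,j}Y_{ij}|ii\rangle\langle jj|,\qquad D_\beta=\sum_{i\ne j}\beta_j|ij\rangle\langle ij|,\qquad E(Y)=\hat Y+D_{\operatorname{diag}Y}.$$

**Lemma 3.** *For a $b$-block effect $Y$, the operator $E(Y)$ is a finite mixture of sums $\sum_{x=0}^{b-1}A_x\otimes B_x$, with mutually orthogonal projections $A_x$ and projections $B_x$. For $\beta\in[0,1]^d$, the operator $D_\beta/4$ is a finite mixture of product projections.*

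*Proof.* By linearity, let $Y$ be a $b$-block projection. Let $Z$ be diagonal, with entry $e^{2\pi il/|G|}$ at the $l$-th element of each block $G$. With $|f_G\rangle=|G|^{-1/2}\sum_{j\in G}|j\rangle$, put

$$A_x=\sum_{G:\,|G|>x}Z^x|f_G\rangle\langle f_G|Z^{-x},\qquad B_x=Z^{-x}YZ^x .$$

The sum $T=\sum_xA_x\otimes B_x$ has $\langle ii|T|jj\rangle=Y_{ij}$ and $\langle ij|T|ij\rangle=Y_{jj}$. Conjugate by $U\otimes\bar U$, where $U$ is diagonal with independent uniform third roots of unity as entries. Averaging preserves these matrix elements and removes all others.

For the second claim, we may take $\beta$ to be the indicator of a set $J$. Let $\Pi_S$ denote the coordinate projection onto $S$. The mean of $\Pi_S\otimes\Pi_{J\setminus S}$ over all subsets $S$ is $D_\beta/4$. ∎

To *measure a mixture with exposure $s$*, we divide $s$ according to its weights and add the counts. For $E(Y)$, we monitor the $b$ filters $K$ at a time. This takes time $\lceil b/K\rceil s$ and gives a Poisson count of mean $s(\lambda'\operatorname{Tr}\sigma E(Y)+b\delta')$.

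Both designs below use $m=\lceil\ln(1/\alpha)\rceil$ independent rounds of length $t_0=t/m$, so that

$$\lambda^2t_0/(\lambda+\delta)\ge\tau/2.\tag{3}$$

It suffices to obtain error at most $1/32$ in one round. A majority vote then has error at most $2^m32^{-m/2}\le\alpha$.

## V. Design I (general threshold)

### A. Time allocation

We approximate the target projection by an observable that is cheap to measure. Write $|a\rangle=\sum_ja_j|j\rangle$ and $R=R(N)$. The following lemma is proved in Appendix A.

**Lemma 4.** *Put $\Gamma=8\sqrt\tau\rho$. There are $4K$-block effects $Y_\pm$ such that $X=\Gamma(Y_+-Y_-)$ satisfies $X_{jj}=p_j$ and $\|X-|a\rangle\langle a|\|\le4R$.*

Measure $E(Y_+)$, $E(Y_-)$, $D_p/4$, the total flux $I$ and the closed filter $0$, each with exposure $s=t_0/11$. This takes time $t_0$. Call the counts $n_+,n_-,n_1,n_2,n_0$. With $F_*=(F_0+F_1)/2$, reject $H_0$ when

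$$Z=\Gamma(n_+-n_-)-4(n_1-n_0)-F_*(n_2-n_0)$$

is positive. The dark counts cancel in the mean, and $K\delta'=\delta'$ by assumption. Since $\Gamma\ge8$,

$$\mathbb EZ=s\lambda'(\operatorname{Tr}\sigma\hat X-F_*),\qquad\operatorname{Var}Z\le9\Gamma^2s(\lambda'+\delta').$$

Let $\epsilon=F_1-F_0\ge16\rho$. As $|\operatorname{Tr}\sigma\hat X-F|\le4R$, the mean has the correct sign under either hypothesis, and its modulus is at least $s\lambda'\epsilon/4$. By Chebyshev's inequality and (3), the error is at most

$$\frac{3168\,\Gamma^2}{\tau\epsilon^2}=3168\cdot64\,\frac{\rho^2}{\epsilon^2}.$$

This proves Theorem 1(a).

### B. Optimality

Let $k$ attain (1), and put

$$\xi=(Nk)^{-1/2}\sum_{j\le Nk}a_j,\qquad\zeta=\sqrt{\bar P(Nk)}.$$

Define $u,v\in\mathbb R^d$ by the following entries, all others being zero:

$$u_j=\frac{a_j}{\sqrt{P(k)}}\ \ (j\le k),\qquad v_j=\frac1{\sqrt{Nk}}\ \ (k<j\le Nk),\qquad v_j=\frac{a_j}{\xi+\zeta}\ \ (j>Nk).$$

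Then $\|v\|^2\le2$. Moreover $\max_jv_j\le(Nk)^{-1/2}$, because $\xi\ge\sqrt{Nk}\,a_{Nk}$. From $\sum_{j\le k}a_j\le\sqrt k$ we get

$$\langle a|v\rangle\ge\xi+\frac{\zeta^2}{\xi+\zeta}-N^{-1/2}\ge\tfrac34(\xi+\zeta)-\tau^{-1/2}.$$

Take $y^\pm_j=\big((v_j\pm u_j)/4,\ ca_j\big)\in\mathbb R^2$, where the same number $c$ normalizes both families. Apply Lemma 2 with $k_1=k$, $O_1=\operatorname{diag}(-1,1)$ and $O_2=I$. It gives $h^2\le K/(4N)\le1/(4\tau)$. The fidelities differ by

$$g_1=\tfrac14\sqrt{P(k)}\langle a|v\rangle\ge\tfrac3{16}R-\tfrac14\tau^{-1/2}.$$

A second pair is $\cos\theta\,\psi+\sin\theta\,\psi^\perp$ with $\theta=\pi/4\pm1/(4\sqrt\tau)$, where $\psi^\perp$ is a unit vector orthogonal to $\psi$. It also has $h^2\le1/(4\tau)$, and its fidelities differ by $g_2\ge0.47\,\tau^{-1/2}$. Hence one of the two pairs has a difference of at least $(g_1+3g_2)/4\ge\rho/25$.

Put $\kappa=\min(F_0,1-F_0)$, and replace each member $\sigma$ of that pair by $\kappa\sigma+(1-\kappa)\omega$. Since $\kappa\le F_0\le1-\kappa$, the common state $\omega$ can be chosen so that the smaller fidelity equals $F_0$. The larger one is then at least $F_0+\kappa\rho/25$. Mixing does not increase $h$, so Lemma 1 proves Theorem 1(b).

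## VI. Design II (high fidelity, no dark counts)

### A. Time allocation

Near $F=1$, the anti-coincidence filters of [1] are efficient because the target never passes them. The next lemma, proved in Appendix B, supplies such filters for a general target.

**Lemma 5.** *Suppose $Q\le1/16$. There are a $6M$-block effect $Y$ with $Y|a\rangle=0$ and a coordinate projection $\Pi$ with $\|\Pi a\|^2\le8Q$ such that every $x\in\mathbb C^d$ with $\|x\|\le1$ satisfies*

$$\|x\|^2-|\langle a|x\rangle|^2\le8000\,\frac Q\eta\,\langle x|Y|x\rangle+2\|\Pi x\|^2+32Q .$$

Take $C=32+2\cdot8000^2$. The hypothesis of Theorem 2(a) gives $Q\le1/C$. Put $\nu=\eta/Q\le1$ and

$$\Omega=E(Y)+D_{\mathbf 1}+\nu\,\Pi\otimes I,$$

where $D_{\mathbf 1}=\sum_{i\ne j}|ij\rangle\langle ij|$. Every state satisfies

$$\frac{\nu(1-F-32Q)}{8000}\le\operatorname{Tr}\sigma\Omega\le4(1-F)+16\eta .\tag{4}$$

It is enough to check this for pure states. The left inequality follows by applying Lemma 5 to the component in the span of the $|jj\rangle$. For the right one, $E(Y)$ and $D_{\mathbf 1}$ lie between $0$ and $I$ and annihilate $\psi$, so each contributes at most $1-F$. Also $\operatorname{Tr}\sigma(\Pi\otimes I)\le(\sqrt{8Q}+\sqrt{1-F})^2$.

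Put $\theta=8000\eta\le1$. By (4), $\operatorname{Tr}\sigma\Omega\ge2\theta$ under $H_0$, and $\operatorname{Tr}\sigma\Omega\le\theta/2$ under $H_1$.

Measure $E(Y)$, $D_{\mathbf 1}/4$ and $\Pi\otimes I$ with exposures $s$, $4s$ and $\nu s$. Their total count $n_1$ is Poisson with mean $s\lambda'\operatorname{Tr}\sigma\Omega$. Measure the total flux with exposure $\theta s$, obtaining $n_2$, and reject $H_0$ when $n_1<n_2$.

Since $\eta\tau\ge1$, we have $\lceil6M/K\rceil\le13\eta\tau$. We may therefore take $s=t_0/(19\eta\tau)$, and (3) gives $\mathbb En_2\ge8000/38$. Under either hypothesis, Chebyshev's inequality bounds the error by $6/\mathbb En_2<1/32$. This proves Theorem 2(a).

### B. Optimality

Write $Q=\eta+Q_0$, and suppose $1-F_0\le Q/2000$.

If $Q_0\le\eta$, then $1-F_1<1-F_0\le\eta/1000$, which forces $\eta=1/\tau$. Lemma 1 then applies to $\psi$ and a pure state of infidelity $1/(8\tau)$.

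Otherwise $1-F_0\le Q_0/1000$. We construct two states from a chain attaining (2). In the first, a small displacement appears in each window $W_r=(k_r,Lk_r]$ and disappears after it. In the second, the displacements accumulate. Write $w_r=w(k_r)$, and put

$$\mathcal R=\sum_r\frac1{w_r},\qquad\gamma=\frac1{12}\sqrt{\min(1,\eta\mathcal R)},\qquad\gamma_r=\frac\gamma{\mathcal Rw_r}.$$

Then $\sum_r\gamma_r=\gamma$ and $S:=\sum_rw_r\gamma_r^2\le\eta/144$.

Split $\mathbb R^{2\ell+2}$ into $\ell+1$ orthogonal planes, and choose unit vectors $e_0,\dots,e_\ell$, one in each. Let $U(\varphi)$ rotate every plane by $\varphi$. Define unit vectors

$$v_1=e_0,\qquad v_{r+1}=\cos\gamma_r\,U(\gamma_r)v_r+\sin\gamma_r\,e_r .$$

They satisfy $v_r\cdot v_{r+1}=\cos^2\gamma_r$, so $|v_{r+1}-v_r|\le\sqrt2\gamma_r$.

Let $T_r$ be the reflection in the hyperplane normal to $v_{r+1}-v_r$. It maps $v_r$ to $v_{r+1}$. It fixes $v_r+\sin\gamma_r\,e_r$ and every $e_s$ with $s>r$. Put $O_1=I$ and $O_r=T_{r-1}\cdots T_1$. Then $O_re_0=v_r$, and $O_re_s=e_s$ for $s\ge r$.

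Let $b_j=\sin\gamma_r\,e_r$ for $j\in W_r$, and $b_j=0$ outside the windows. With $k_0=0$ and $k_{\ell+1}=\infty$, set

$$u_j=e_0+b_j,\qquad u'_j=O_su_j=v_s+b_j\quad\text{for }Lk_{s-1}<j\le Lk_s .$$

Finally, put $y_j=a_ju_j/\sqrt Z$ and $y'_j=a_ju'_j/\sqrt Z$, where $Z=\sum_jp_j|u_j|^2\in[1,1+S]$.

*Fidelities.* The infidelity of $\sigma_y$ is $Z^{-1}\sum_{i<j}p_ip_j|u_i-u_j|^2$. This is $Z^{-1}$ times the variance of $u$ under $p$, so it is at most $\sum_jp_j|b_j|^2\le S$.

The same formula holds for $y'$, and $u'_i=e_0$ for $i\le k_1$. For $j>k_\ell$, the vector $u'_j$ is $v_{\ell+1}$ or $v_\ell+\sin\gamma_\ell\,e_\ell$. Since $v_r\cdot e_0\le\cos(\sum_{s<r}\gamma_s)$, either vector has squared distance at least $\frac23((\gamma-\gamma_\ell)^2+\gamma_\ell^2)\ge\gamma^2/3$ from $e_0$. Thus

$$1-F(\sigma_{y'})\ge P(k_1)\bar P(k_\ell)\,\gamma^2/6=Q_0/864,$$

and $\sigma_{y'}$ belongs to $H_0$.

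*Distance.* Let $j>k_{r-1}$. If $j\in W_{r-1}$, then $O_ru_j=T_{r-1}u'_j=u'_j$. Otherwise $Lk_{s-1}<j\le Lk_s$ for some $s\ge r$, and $u'_j-O_ru_j=v_s-v_r$.

The window $W_l$ has $Mk_l$ elements, so $p_j\le w_l/(Mk_l)$ whenever $j>Lk_l$. In Lemma 2 we therefore have $\varepsilon_{\ell+1}=0$ and

$$\sqrt{k_r}\,\varepsilon_r\le\sqrt{\frac2M}\sum_{l\ge r}2^{-(l-r)/2}\gamma_l\sqrt{w_l}.$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give

$$h(\sigma_y,\sigma_{y'})^2\le24KS/M\le1/(6\tau).$$

If $\eta=1-F_1$, then $\sigma_y$ belongs to $H_1$, and Lemma 1 applies. If $\eta=1/\tau$, we use $\psi$ instead. We have $\|\Psi_y-\psi\otimes e_0\|^2=2-2Z^{-1/2}\le S$, and hence

$$h(\psi,\sigma_{y'})\le\Big(\frac1{12}+\frac1{\sqrt6}\Big)\tau^{-1/2}<\frac1{2\sqrt\tau}.$$

Lemma 1 applies again. This proves Theorem 2(b).

## VII. Comparison of target states

### A. Long measurement times

Put $\Sigma=p_1(\sum_ja_j)^2$. Its logarithm is the difference of the Rényi entropies of $p$ of orders $1/2$ and $\infty$, which is a form of entanglement spread.

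The bounds $P(k)\le kp_1$ and $\bar P(m)\le(\sum_ja_j)^2/m$ give $R(N)\le2\sqrt{\Sigma/N}$. For $N\ge d$, formula (1) gives exactly $R(N)=\sqrt{\Sigma/N}$. Under the assumptions of Theorem 1, and at a fixed threshold in $(0,1)$, the optimal squared resolution is therefore of order

$$\Big(1+\frac\Sigma K\Big)\frac{(\lambda+\delta)\ln(1/\alpha)}{\lambda^2t}\qquad(K\tau\ge d).$$

**(i)** A maximally entangled state has $\Sigma=1$ in every dimension.

**(ii)** A truncated two-mode squeezed state, with $a_j\propto z^j$ and $0<z<1$, has $\Sigma=((1+z)/(1+z^d))^2\le4$. One filter is enough, however strong the squeezing.

**(iii)** The state with $p_1=1/2$ and $p_2=\dots=p_d$, essentially that of [9,10], has $\Sigma\ge d/4$. Verification is also slow. For $\delta=0$ and $\epsilon\le10^{-4}$, the one-element chain $k_1=1$ shows that separating $1-\epsilon$ from $1$ requires $\tau\ge(d-1)/(4000K\epsilon)$.

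### B. Many partially entangled pairs

**Corollary 1.** *Let $\psi=\phi^{\otimes n}$, where the nonzero Schmidt coefficients of $\phi$ are not all equal. Fix $0<\epsilon\le10^{-5}$ and $F_0=1-\epsilon$. In the setting of Theorem 2, put*

$$\Lambda=\eta\Big(1+\frac n{\ln^2(M+1)}\Big).$$

*There are $c_1,c_2,n_*>0$, depending only on $\phi$ and $\epsilon$, such that for $n\ge n_*$ separation is possible if $\Lambda\le c_1$ and impossible if $\Lambda\ge c_2$.*

The proof is in Appendix C. Verifying a perfect source thus takes $\tau=\Theta(1+n/\ln^2(K+1))$. With one filter this is linear in $n$. In contrast, tolerating a fixed, sufficiently small infidelity $1-F_1>0$ with one filter takes $\tau=e^{\Theta(\sqrt n)}$. The scale $\sqrt n$ is familiar from entanglement dilution [11,14].

### C. Limited communication

Consider protocols that measure copies one at a time by local operations and classical communication. Only the transcripts are kept, and they include the final reports of both parties. Shared randomness is free, and each measurement may depend on earlier transcripts.

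**Corollary 2.** *Take $\delta=0$ and $m=\tau\ln(1/\alpha)$. Under hypothesis (a) of either theorem, $\lceil15m\rceil$ copies and $\lceil\log_2(K+1)\rceil+1$ bits per copy suffice. Under hypothesis (b), no such protocol succeeds with at most $m$ copies and at most $K$ possible transcripts per copy.*

*Proof.* To implement a setting of a simple design, the first party announces $x$ or "none", and the second announces one bit. Use the design for risk $\alpha^2$ with $\lambda t=2m$. It consumes a Poisson number of copies, which exceeds $15m$ with probability at most $e^{-15m}\le\alpha^2$. The total error is at most $2\alpha^2\le\alpha$.

Conversely, the measurement operator of each transcript is a product operator. For the pairs of states constructed above, each copy therefore has conditional affinity at least $1-1/(8\tau)$. The errors sum to at least $\frac12(1-1/(8\tau))^{2m}\ge\frac12\alpha^{2/7}>2\alpha$. ∎

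Corollaries 1 and 2 give the bound $\Theta(1+n/b^2)$ stated in the abstract. By example (iii), $\log_2d-O(1)$ bits per copy are necessary in this class of protocols to retain the dimension-independent performance of [6,7] for all targets.

## VIII. Conclusion

For every finite-dimensional bipartite pure target, formulas (1) and (2) determine the performance of product filters up to constant factors, in the regimes of Theorems 1 and 2. In these regimes, adaptive allocation, including the two-stage method of [1], improves the worst-case resolution or certifiable infidelity by at most a constant factor.

We have not determined the optimal constants, or the effect of dark counts on Theorem 2 and on several counters. We also have no matching bounds for resolving a difference $F_1-F_0$ much smaller than $1-F_0$ when $F_0$ tends to 1, or for thresholds tending to 0.

## Appendix A: Proof of Lemma 4

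We use the discrete form of Muckenhoupt's inequality [15,16]. For finite nonnegative sequences $u$ and $v$, the operator norm satisfies

$$\big\|(u_iv_j\mathbf 1_{i\le j})_{i,j}\big\|^2\le4\max_k\Big(\sum_{i\le k}u_i^2\Big)\Big(\sum_{j\ge k}v_j^2\Big).\tag{5}$$

Choose integers $g\ge r\ge1$ with $K<q:=2^r\le2K$ and $N<2^g\le2N$. Then $N\le q\tau$. Call $[2^m,2^{m+1})$ *level $m$*. Let $X_{ij}=a_ia_j$ if the levels of $i$ and $j$ differ by at most $g$, and $X_{ij}=0$ otherwise.

Apply (5) to the omitted upper triangle, taking for $u_m$ and $v_m$ the norms of $a$ on levels $m$ and $m+g+1$. For $k=2^{m+1}-1$, the product of sums is at most $P(k)\bar P(Nk)\le R^2$. Each omitted triangle thus has norm at most $2R$, and $\|X-|a\rangle\langle a|\|\le4R$.

Define the *cost* of a Hermitian matrix as the least $c$ for which it is $c$ times a convex combination of $2q$-block Hermitian contractions. Cost is subadditive. For matrices supported on disjoint sets of indices, the cost of the sum is at most the larger cost, because the two combinations can be sampled independently.

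Each such contraction is a difference of two $4K$-block effects. So it remains to bound the cost of $X$ by $\Gamma=8+8\sqrt\tau R$.

**Level differences at most $r$.** For a set $S$ of levels, let $a_S$ be the restriction of $a$, and put $\omega(S)=\sum_{l\in S}2^lp_{2^l}$. Since $p$ is nonincreasing, $\omega$ has total mass at most 2.

Let $S,S'\subset[m,m+r]$ be disjoint. Split $a_S$ into pieces $a_{S,e}$ according to the residue $e$ of the index modulo $2^m$. Then $\|a_{S,e}\|^2\le2^{-m}\omega(S)$, and

$$|a_S\rangle\langle a_{S'}|+\text{h.c.}=\sum_{f\bmod2^m}\ \sum_e\big(|a_{S,e}\rangle\langle a_{S',f-e}|+\text{h.c.}\big).$$

For fixed $f$, the terms have disjoint supports of size less than $2q$. Hence this matrix costs at most

$$\sqrt{\omega(S)\omega(S')}\le\tfrac12\,\omega(S\cup S').\tag{6}$$

Now divide the levels into consecutive stretches of length $r$. Pairing residues $e$ and $f-e$ in the same way shows that $|a_S\rangle\langle a_S|$ costs at most $\omega(S)$ for each stretch $S$. These terms cost at most 2 in total.

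The remaining entries join a level $m\in S$ to a level $m'+r$, with $m'\in S$ and $m'\le m$. For an interval $T\subset S$, let $X_T$ be the Hermitian matrix of those entries with $m,m'\in T$. Put $\omega_T=\omega(T\cup(T+r))$. We show by induction on $|T|$ that $X_T$ costs at most $\omega_T$.

Choose a weighted median $m_*\in T$, so that the parts $T_\pm$ strictly above and below it have $\omega_{T_\pm}\le\omega_T/2$. The entries with $m'\le m_*\le m$ involve only levels in $[m_*,m_*+r]$, and cost at most $\omega_T/2$ by (6). The rest is $X_{T_-}+X_{T_+}$. These two matrices have disjoint supports, so their sum also costs at most $\omega_T/2$. This completes the induction.

Summing over stretches gives at most 4. All level differences at most $r$ therefore cost at most 6.

**Larger level differences.** For $s\ge1$, put $G_s=[sq,(s+1)q)$, and write the restriction of $a$ to $G_s$ as $\beta_sf_s$, with $\beta_s\ge0$ and $\|f_s\|=1$. Terms with $\beta_s=0$ are omitted. The rest of $X$ is

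$$\sum_{i,s}a_i\beta_s\big(|i\rangle\langle f_s|+\text{h.c.}\big),$$

where the level of $s$ exceeds that of $i$ by at least 1 and at most $g-r$.

The $\beta_s$ are nonincreasing and $\sum_s\beta_s^2\le1$. So each column sum of the coefficients is at most $\beta_s\sum_{i<s}a_i\le\beta_s\sqrt s\le1$.

For the rows, use $\beta_s\le q^{-1/2}\sum_{j\in G_{s-1}}a_j$ and $a_i\le\sqrt{P(i)/i}$. The sum in row $i$ is at most

$$\frac{a_i}{\sqrt q}\sum_{j\le4Ni}a_j\le\frac{4a_i}{\sqrt q}\sum_{j\le Ni}a_j\le4\sqrt\tau R .$$

By Birkhoff's theorem, a nonnegative matrix whose row and column sums are at most 1 is a convex combination of partial permutation matrices. Each partial permutation gives a sum of contractions supported on sets $\{i\}\cup G_s$, of size at most $2q$.

Order these sets by $i$. Since $i<\min G_s$, a set meets an earlier one only if $i$ lies in the earlier group, and this happens at most once. Two colors therefore divide the sets into disjoint families, and the sum costs at most 2.

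This part of $X$ costs at most $2\max(1,4\sqrt\tau R)$. The total is at most $8+8\sqrt\tau R$. ∎

## Appendix B: Proof of Lemma 5

Set $x_j=0$ for $j>d$; such indices are deleted from the blocks at the end. For a set $J$, put

$$V_J=\min_c\sum_{j\in J}|x_j-ca_j|^2,$$

and let $c_J$ be a minimizer. Then $V_J$ increases with $J$. It is the quadratic form of a projection that is supported on $J$ and annihilates $a$. For every $c$,

$$\sum_{j\in J}|x_j-ca_j|^2=V_J+p(J)|c-c_J|^2.\tag{7}$$

**Step 1: one window.** Let $J=[z,Lz]$. We construct a $6M$-block effect, supported on $(z/2,Lz]$ and annihilating $a$, whose quadratic form is at least $V_J/3$.

Put $n=\lceil z/2\rceil$, and split $(z-n,Lz]$ into residue classes $G_e$ modulo $n$. Each has at most $2M+1$ elements. Let $p_*=\min_ep(G_e)$.

The $i$-th element of any $G_e\cap J$ is at least $z+(i-1)n$. When it exists, every class has an $i$-th element no larger than $z+(i-1)n$. Hence $p(G_e\cap J)\le p_*$.

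Choose $f$ uniformly modulo $n$, and take as blocks the sets $G_e\cup G_{f-e}$. On each block $H$, use the projection with form $V_H$. Write $c_e=c_{G_e}$, and let $\bar c$ be the mean of the $c_e$. By (7), for $e\ne e'$,

$$V_{G_e\cup G_{e'}}\ge V_{G_e}+V_{G_{e'}}+\tfrac12p_*|c_e-c_{e'}|^2 .$$

Each pair is joined with probability $1/n$. So the averaged form is at least $\sum_e(V_{G_e}+\frac12p_*|c_e-\bar c|^2)$. On the other hand, the inequality $|u+v|^2\le3|u|^2+\frac32|v|^2$ gives

$$V_J\le\sum_{j\in J}|x_j-\bar ca_j|^2\le\sum_e\big(3V_{G_e}+\tfrac32p_*|c_e-\bar c|^2\big).$$

This proves the claim.

**Step 2: overlapping windows.** Put $I_1=[1,L]$ and $I_m=(L^{m-1},L^m]$ for $m\ge2$. For $L^{m-1}\le z\le L^m$,

$$w(z)=p((z,L^m])+p((L^m,Lz]).$$

The second term vanishes at $z=L^{m-1}$, and the first at $z=L^m$. Let $z_m$ be the least $z>L^{m-1}$ for which the second term is at least the first, and put $J_m=[z_m,Lz_m]$. Then

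$$p(J_m\cap I_m)\ge w(z_m-1)/2,\qquad p(J_m\cap I_{m+1})\ge w(z_m)/2 .$$

Choose $k_m\in\{z_m-1,z_m\}$ minimizing $w$, and write $w_m=w(k_m)$. Both overlaps have mass at least $w_m/2$, and $L^{m-1}\le k_m\le L^m$.

Apply Step 1 to the windows $[L^{m-1},L^m]$ and $J_m$. The supports for the first kind are disjoint within each class of $m$ modulo 2. Those for the second kind are disjoint within each class modulo 3. Take direct sums within these five classes and average them. This gives a $6M$-block effect $Y$ with $Y|a\rangle=0$ and

$$15\langle x|Y|x\rangle\ge\mathcal E:=\sum_m(V_{I_m}+V_{J_m}).\tag{8}$$

From now on write $c_m=c_{I_m}$. On an overlap,

$$p(I\cap J)|c_I-c_J|^2\le2V_I+2\sum_{j\in I\cap J}|x_j-c_Ja_j|^2 .$$

Using both overlaps of $J_m$, we obtain $w_m|c_{m+1}-c_m|^2\le8(V_{I_m}+V_{I_{m+1}}+V_{J_m})$. Therefore

$$\sum_mw_m|c_{m+1}-c_m|^2\le16\,\mathcal E.\tag{9}$$

**Step 3: use of the definition of $Q$.** Suppose $m\le m'$ and $u:=P(L^m)\bar P(L^{m'})>2Q$. We claim that

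$$u\sum_{r=m}^{m'}\frac1{w_r}\le\frac{4Q}\eta.\tag{10}$$

The $k_r$ with $m<r\le m'$ and $r$ of a fixed parity form a chain, if there are any. Its prefactor in (2) is at least $u>Q$, so the minimum in (2) cannot equal 1. Each parity thus contributes at most $Q/\eta$ to (10).

For the term $r=m$, use $P(L^m)\le P(k_m)+w_m$. If $w_m\ge P(L^m)/2$, then $u/w_m\le2\le2Q/\eta$. Otherwise the one-element chain $k_m$ has prefactor at least $u/2>Q$, and again $u/w_m\le2Q/\eta$. This proves (10).

**Step 4: conclusion.** Let $m_0\le\mu\le m_1$ be the least positive integers with

$$P(L^{m_0})>4Q,\qquad P(L^\mu)\ge\tfrac12,\qquad\bar P(L^{m_1})\le4Q .$$

Put $H=I_{m_0}\cup\dots\cup I_{m_1}$, and let $\Pi$ project onto its complement. Then $\|\Pi a\|^2\le8Q$. By (10),

$$P(L^m)\sum_{r=m}^{\mu-1}\frac1{w_r}\le\frac{8Q}\eta\quad(m_0\le m<\mu),\qquad\bar P(L^m)\sum_{r=\mu}^m\frac1{w_r}\le\frac{8Q}\eta\quad(\mu\le m<m_1).$$

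Write $c_m-c_\mu$ as a sum of consecutive differences, and apply (5) on each side of $\mu$. With (9), this gives

$$\sum_{m=m_0}^{m_1}p(I_m)|c_m-c_\mu|^2\le\frac{32Q}\eta\cdot16\,\mathcal E .$$

By (7) and (8),

$$V_H\le513\,\frac Q\eta\,\mathcal E\le8000\,\frac Q\eta\,\langle x|Y|x\rangle .$$

Finally, $|c_H|^2\le1/p(H)\le2$. Hence

$$\|x\|^2-|\langle a|x\rangle|^2\le\|x-c_Ha\|^2\le V_H+2\|\Pi x\|^2+32Q .\qquad∎$$

## Appendix C: Proof of Corollary 1

Draw an index $i$ from $p$, and put $\Xi=-\ln p_i$. This is a sum of $n$ independent copies of a bounded nonconstant variable. For $0<\zeta\le1/4$, call $j$ *$\zeta$-central* if $P(j)\ge\zeta$ and $\bar P(j-1)\ge\zeta$.

For such $j$, Chebyshev's inequality places $x=-\ln p_j$ within $O(\sqrt n)$ of the mean of $\Xi$. Counting the indices of larger or equal weight gives

$$\mathbb E[e^{\Xi-x};\,\Xi<x]\le jp_j\le\mathbb E[e^{\Xi-x};\,\Xi\le x].$$

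By the Berry–Esseen theorem, every real interval of length one has probability $O(n^{-1/2})$. The same theorem gives probability $\Omega(n^{-1/2})$ to $x-B\le\Xi<x$, for a large constant $B$ and large $n$. Consequently,

$$p_j=\Theta\big(1/(j\sqrt n)\big)\quad\text{for all }\zeta\text{-central }j,\tag{11}$$

with constants depending on $\phi$ and $\zeta$.

*Lower bound on $Q$.* Let $k_1$ be least with $P(k_1)\ge1/4$. Take $k_r=L^{r-1}k_1$ for as long as $\bar P(k_r)\ge1/4$. For large $n$ this gives $\ell\ge1$ terms.

The $1/4$-central indices in $(k_1,L^\ell k_1]$ have mass at least $1/2-p_1$. So (11) gives $\ell\ln L=\Omega(\sqrt n)$. The windows are disjoint, and the Cauchy–Schwarz inequality gives $\sum_r1/w(k_r)\ge\ell^2$.

Since $\eta\le1$, a sufficiently large $\Lambda$ forces $\eta\ell^2\ge1$. Then $Q\ge1/16\ge2000\epsilon$, and Theorem 2(b) applies.

*Upper bound on $Q$.* Put $\zeta=\epsilon/(2C)$, with $C$ from Theorem 2. A chain with prefactor at most $\zeta$ contributes at most $\zeta$ to (2).

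In any other chain, each window either has mass at least $\zeta/2$ or consists of $\zeta/2$-central indices. By (11), each window then has mass at least $w_*=c\min(1,\ln L/\sqrt n)$, for some $c>0$ depending on $\phi$ and $\epsilon$. There are at most $1/w_*$ windows, so $\sum_r1/w(k_r)\le w_*^{-2}$.

Hence $Q\le\zeta+O(\Lambda)$, and Theorem 2(a) applies when $\Lambda$ is sufficiently small. ∎
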